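# Tight SGD Bounds for Knowledge Distillation from Partially Expert Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher that is accurate on only some inputs can reduce the gradient noise of Stochastic Gradient Descent (SGD), but it also biases the student. A recent analysis of selective Knowledge Distillation (KD) bounds this bias with factors quadratic and cubic in the condition number $\kappa$. We determine the worst-case order of the error in the same model. In the weight bound, $\kappa^2$ becomes $\log\kappa$. In the risk bound, $\kappa^3$ becomes $\kappa\log\kappa$. Our bounds hold at every iteration and admissible step-size, need no smallness of noise or bias, and allow any sample-wise mixture of label and teacher. We construct classification tasks that attain them up to absolute constants, logarithm included. We also show that a suitable mixture can have excess risk lower than that of every hard routing by a factor of order $\sqrt\kappa$.

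## 1 Introduction

In KD (Hinton et al., 2015), a student learns from the predictions of a teacher, which can be viewed as estimates of the Bayes Class Probabilities (BCPs) (Menon et al., 2021). Anonymous (2026), henceforth SKD, studies *partially expert teachers* (PETs), whose accuracy depends on the input. Its main theorems bound the error of SGD when each sample is routed to either its label or the teacher. Minimizing these bounds gives a routing rule.

That rule depends on the relative price of noise and bias in the bounds. With comparable smoothness constants and the largest admissible step-size, SKD multiplies the teacher's Kullback–Leibler (KL) error by a factor of order $\kappa^3$ in the risk. It gives no lower bound, and its theorems exclude soft mixtures.

Finding the right price is a question about the asymmetry of KL. Teacher error is measured from the BCPs to the training target, whereas SGD responds to divergences measured from the training target. A teacher that overestimates a class can thereby increase the gradient noise. A teacher that underestimates a class can make the student insensitive to errors that matter for the true risk. We quantify both effects.

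**Contributions** Our results are as follows.

- **Sharper convergence bounds.** We improve both main theorems of SKD for the same algorithm and step-sizes, and extend them to soft routing (Theorems 1–2). For a randomly sampled iterate, the remaining factor $\kappa$ is replaced by a likelihood ratio that the routing controls (Theorem 3).
- **Matching lower bounds.** One family of cross-entropy problems with Dirichlet teachers attains all persistent terms of the three bounds, up to absolute constants (Theorem 4).
- **Soft versus hard routing.** We derive the routing that minimizes the new bounds. We also prove an unbounded gap in actual risk between soft routing and the best hard routing (Propositions 2–3).

## 2 Related Works

**SGD Analysis of KD** Safaryan et al. (2023) interpret self-distillation as partial variance reduction. Morad et al. (2026) treat exact BCPs and BCPs with zero-mean noise. Xie et al. (2026) compare asymptotic covariances in generalized linear models where teacher and labels lead to the same minimizer. The closest work is SKD. We take from it the model, the assumptions, and the decomposition of the error around the distillation minimizer. Our addition is the sharp passage between the two minimizers, together with lower bounds.

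**Biased Supervision** Ajalloeian & Stich (2020) analyze SGD under a global bound on the gradient bias, and Dao et al. (2021) build on this for KD. Frankel et al. (2026) tune a bias–variance trade-off online and bound the average squared gradient norm. Yamamoto & Wainwright (2026) change the estimator to limit the propagation of teacher bias. Wang et al. (2026) study the benefit of mixing hard and soft labels in language models. We keep the standard KD update and measure bias only by its KL error.

**Divergence Inequalities** The representation of KL as an integral of $\chi^2$-type divergences along a mixture path is known (Nishiyama & Sason, 2020). So are comparisons of divergences that lose a logarithm under a moment condition (Wong & Shen, 1995), and comparisons under bounded likelihood ratios (Sason & Verdú, 2016). We use these ideas and prove the versions we need. The new observation is that the optimization assumptions already imply the moment condition.

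## 3 Tight Analysis of SGD-Based Learning from PETs

This section fixes the model, states the upper and lower bounds, and draws their consequences for routing. Proofs appear in Appendix B.

### 3.1 KD Setup

**Learning Framework** An input $x$ has a one-hot label $y\in\{0,1\}^K$, with BCP vector $p(x)=\mathbb E[y\mid x]$. The student $\phi_\theta(x)$ is a positive probability vector, differentiable in $\theta\in\mathbb R^d$. Let $\ell_k=-\log\phi_{\theta,k}(x)$, and let $M_\theta(x)$ be the matrix with columns $\nabla_\theta\ell_k$. We usually omit $x$.

**PET Model** The teacher output $\Phi$ is a random probability vector, independent of $y$ given $x$, with conditional mean $m=p+b$. Both $p$ and $m$ are positive. SKD takes $\Phi\sim\mathrm{Dir}(\varepsilon(x)m(x))$. Our upper bounds allow any law, and our lower bounds use this Dirichlet law.

**SGD-Based Distillation** A *routing* is a map $\lambda:\mathcal X\to[0,1]$. It is *hard* if its values lie in $\{0,1\}$. The training target $T=(1-\lambda)y+\lambda\Phi$ has conditional mean $q=p+\lambda b$, and SGD iterates
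$$\theta^{t+1}=\theta^t-\alpha M_{\theta^t}(x_t)T_t.\tag{1}$$
The distillation risk is $f_\lambda=\mathbb E\sum_kq_k\ell_k$, with minimizer $\theta^*_\lambda$ and excess $F_\lambda=f_\lambda-\min f_\lambda$. For $\lambda\equiv0$ we write $\theta^*$ and $F$, so $F$ is the true excess risk. As in the proofs of SKD, each step uses an independent draw of $(x,y,\Phi)$, and $\mathbb E[M_\theta T]=\nabla f_\lambda(\theta)$.

**Assumptions** The following are the assumptions of SKD. As there, AS1 and AS2 hold for all $\theta$ and all routings, with common constants.

*AS1 (Strong quasi-convexity).* $\langle\nabla F_\lambda(\theta),\theta-\theta^*_\lambda\rangle\ge F_\lambda(\theta)+\frac\mu2\|\theta-\theta^*_\lambda\|^2$.

*AS2 (Smoothness).* $\mathbb E\|(M_\theta-M_{\theta^*_\lambda})T\|^2\le2\mathcal LF_\lambda(\theta)$, and $\nabla F_\lambda$ is $L$-Lipschitz.

*AS3 (Student expressiveness).* $\phi_{\theta^*_\lambda}=q$. Equivalently,
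$$F_\lambda(\theta)=\mathbb E\,\mathrm{KL}(q\|\phi_\theta).\tag{2}$$

SKD states AS3 for general routings, although its proofs invoke it only for $0$ and $\lambda$. We settle both versions. We say that AS3 holds *on the path* if it holds for every $s\lambda$ with $s\in[0,1]$. It holds *at the endpoints* if it holds for $s=0$ and $s=1$.

### 3.2 Convergence Analysis

Write $\kappa=L/\mu$, $\tau=\alpha\mathcal L$, and $\mathcal R_t=(1-\alpha\mu)^t\|\theta^0-\theta^*_\lambda\|^2$. Define
$$C(x)=\mathbb E\big[\|M_{\theta^*}(y-p)\|^2\mid x\big],\qquad V(x)=\mathbb E\big[\|M_{\theta^*}(\Phi-m)\|^2\mid x\big],$$
$$\sigma=\mathbb E\big[(1-\lambda)^2C+\lambda^2V\big],\qquad \Delta=\mathbb E\,\mathrm{KL}(p\|q).$$
For hard routings, $\Delta$ is the bias term $\mathbb E[\lambda A]$ of SKD. Its noise term is $\sigma_{\rm SKD}=\mathbb E\|M_{\theta^*}T\|^2\ge\sigma$. For such routings and $\tau\le\frac12$, Theorems 1–2 of SKD read
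$$\mathbb E\|\theta^t-\theta^*\|^2\le2\mathcal R_t+\frac{8\alpha}\mu\sigma_{\rm SKD}+\frac{16\mathcal L}{\mu^2}(1+4\tau\kappa)\Delta,\tag{3}$$
$$\mathbb EF(\theta^t)\le L\mathcal R_t+4\kappa\alpha\sigma_{\rm SKD}+\frac{8\kappa\mathcal L}\mu(1+4\tau\kappa)\Delta.\tag{4}$$

The quantity $\sigma$ is evaluated at $\theta^*$, but SGD fluctuates around $\theta^*_\lambda$. We first bound the noise at the latter point. Set
$$\rho=\begin{cases}\kappa&\text{if AS3 holds only at the endpoints},\\ \min\{\kappa,\,2\log(4\kappa)\}&\text{if AS3 holds on the path}.\end{cases}$$
If AS3 holds on the path and the teacher is deterministic ($\Phi=m$), all upper bounds below also hold with $\rho=\pi^2/2$.

**Proposition 1.** *Under AS1–AS3, $\ \bar\sigma:=\mathbb E\|M_{\theta^*_\lambda}T\|^2\le2\sigma+4\rho\mathcal L\Delta$.*

**Theorem 1.** *Under AS1–AS3, for every routing, every $\alpha\le1/(2\mathcal L)$, and every $t$,*
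$$\mathbb E\|\theta^t-\theta^*\|^2\le2\mathcal R_t+\frac{8\alpha}\mu\sigma+\frac4\mu(1+4\tau\rho)\Delta.\tag{5}$$

**Theorem 2.** *Under the same conditions,*
$$\mathbb EF(\theta^t)\le L\mathcal R_t+4\kappa\alpha\sigma+2(1+4\tau\kappa\rho)\Delta.\tag{6}$$

No term exceeds its counterpart in (3)–(4). Under either version of AS3, both bias coefficients shrink by a factor of at least $4\mathcal L/\mu\ge4$. For $\mathcal L\asymp L$ and $\tau=\frac12$, their orders are:

| Coefficient of $\Delta$ | SKD | AS3 at the endpoints | AS3 on the path |
|---|---|---|---|
| Weights | $\kappa^2/\mu$ | $\kappa/\mu$ | $(\log\kappa)/\mu$ |
| Risk | $\kappa^3$ | $\kappa^2$ | $\kappa\log\kappa$ |

The factor $\kappa$ in (6) can be reduced when the target does not severely underestimate any class. Let
$$\Gamma=\min\Big\{\kappa,\ \operatorname*{ess\,sup}_x\max_k\frac{p_k(x)}{q_k(x)}\Big\}.$$
For $t\ge1$, let $\hat\theta^t=\theta^j$, where $j\in\{0,\dots,t-1\}$ is drawn independently with probability proportional to $(1-\alpha\mu)^{t-1-j}$.

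**Theorem 3.** *Under the conditions of Theorem 1,*
$$\mathbb EF(\hat\theta^t)\le\frac{4\Gamma}\alpha\mathcal R_t+24\Gamma\alpha\sigma+2(1+24\tau\Gamma\rho)\Delta.\tag{7}$$

If $\lambda\le1-\delta$ everywhere, then $q\ge\delta p$. Hence $\Gamma\le1/\delta$ for every teacher.

### 3.3 Tightness of the Bounds

**Theorem 4.** *There are absolute constants $c,\kappa_0>0$ with the following property. Fix $\mu,L,\mathcal L$ with $\kappa\ge\kappa_0$, and numbers*
$$S\ge L,\qquad \frac{L\log\kappa}{\mathcal L}\le\Delta_0\le1,\qquad 2\le\Gamma_0\le\kappa.$$

*(a) There are a task, a student, and a Dirichlet teacher that satisfy AS1–AS3 for all routings, and for which $\lambda\equiv1$ has $\sigma_{\rm SKD}\le S$, $\Delta\le\Delta_0$, and $\Gamma\le\Gamma_0$. For this routing, SGD started at $\theta^*_\lambda$ satisfies, for all $\alpha\le1/(2\mathcal L)$ and $t\ge1/(\alpha\mu)$,*
$$\begin{aligned}\mathbb E\|\theta^t-\theta^*\|^2&\ge\frac c\mu\big[\alpha S+(1+\tau\log\kappa)\Delta_0\big],\\ \mathbb EF(\theta^t)&\ge c\big[\Gamma_0\alpha S+(1+\tau\Gamma_0\log\kappa)\Delta_0\big].\end{aligned}\tag{8}$$

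*(b) If $S\ge\kappa L$ and AS3 is required only at the endpoints, the same holds with $\kappa$ in place of $\log\kappa$ in (8).*

Here $\mathcal R_t=0$, so (8) matches Theorem 1, and it matches Theorem 2 when $\Gamma_0=\kappa$. It also matches Theorem 3 for every $\Gamma_0$. Indeed, for $t\ge3/(\alpha\mu)$, the sampled index is at least $1/(\alpha\mu)$ with probability at least $\frac12$.

The logarithm cannot be absorbed by a constant multiple of the noise term, as the choice $S=L$, $\Delta_0=1$ shows. Theorem 4 requires $\mathcal L\ge L\log\kappa$. If $L\le\mathcal L<L\log\kappa$, we can apply it with $L/\log\kappa$ in place of $L$. This still matches Theorem 1, and matches Theorem 2 within a factor $O(\log\kappa)$.

### 3.4 Interpreting the Routing Costs

Suppose AS3 holds for all routings. The persistent parts of (5) and (6) then have the form
$$\mathbb E\big[c_1\big((1-\lambda)^2C+\lambda^2V\big)+c_2\,\mathrm{KL}(p\|p+\lambda b)\big],$$
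where $c_1$ and $c_2$ are the coefficients of $\sigma$ and $\Delta$.

**Proposition 2.** *At every input with $C>0$ and with $V>0$ or $b\ne0$, the minimizing weight lies in $(0,1)$. It is the unique solution there of*
$$2c_1\big((1-\lambda)C-\lambda V\big)=c_2\,\lambda\sum_k\frac{b_k^2}{p_k+\lambda b_k}.$$

The bounds therefore favor mixing. The next result shows that the advantage also appears in the actual risk, and can be arbitrarily large.

**Proposition 3.** *Let $N\ge4$, $\mu=1/(4N)$, $L=4$, $\mathcal L=64N$, and $\alpha\le1/(2\mathcal L)$. There is an instance with a Dirichlet teacher, satisfying AS1–AS3 for all routings, in which $\lambda\equiv1-N^{-1/2}$ achieves*
$$\limsup_{t\to\infty}\mathbb EF(\hat\theta^t)\le\frac{O(1)}{\sqrt\kappa}\ \min_{\text{hard routings}}\ \liminf_{t\to\infty}\mathbb EF(\hat\theta^t).$$
*The right side is positive. The statement also holds if the hard routings use their last iterate.*

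In this instance, labels are noisy and the teacher nearly ignores two classes. A small label weight restores those classes while adding little noise.

## 4 Conclusion

We identified the worst-case order of the error of SGD-based distillation from a PET. Overestimated classes cause the factor $\log\kappa$ in the gradient noise. Underestimated classes amplify the optimization error by $\Gamma$. Both effects can occur in the same task, and retaining some label weight on every sample limits the second.

## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Basic Facts and Inequalities

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

- AS1 implies (cf. Necoara et al., 2019)
$$\tfrac\mu2\|\theta-\theta^*_\lambda\|^2\le F_\lambda(\theta)\le\tfrac1{2\mu}\|\nabla F_\lambda(\theta)\|^2.\tag{9}$$
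For the first inequality, AS1 gives $\frac d{ds}[F_\lambda(\theta^*_\lambda+sv)/s]\ge\frac\mu2\|v\|^2$, which we integrate over $(0,1]$. The second follows from AS1 and Young's inequality. AS2 and Jensen's inequality give $\|\nabla F_\lambda\|^2\le2\mathcal LF_\lambda$, so $\mu\le\mathcal L$.

- Smoothness gives $\|\nabla F_\lambda\|^2\le2LF_\lambda$, and hence $\mu\le L$. Inserting this gradient bound into the quadratic upper bound for smooth functions yields
$$\sqrt{F_\lambda(\theta)}\le\sqrt{F_\lambda(\theta')}+\sqrt{L/2}\,\|\theta-\theta'\|.\tag{10}$$

- If $\Phi\sim\mathrm{Dir}(\varepsilon m)$, then
$$\operatorname{Cov}(\Phi)=\frac{\operatorname{diag}(m)-mm^\top}{\varepsilon+1}.\tag{11}$$

- A convex, $\mathcal L$-smooth function $g$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\|\nabla g(\theta)-\nabla g(\theta')\|^2\le2\mathcal L\big(g(\theta)-g(\theta')-\langle\nabla g(\theta'),\theta-\theta'\rangle\big).\tag{12}$$

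- Let $\Psi$ be the standard normal distribution function and $h=-\log\Psi$. Then $0<h''<1$ and $h''$ is decreasing (Sampford, 1953). Also $h''(0)=h'(0)^2=2/\pi$. Consequently $|h'(z)|\le1+|z|$, and $H_r(z):=rh(z)+(1-r)h(-z)$ satisfies
$$r/2\le H_r''\le1\qquad(0<r\le\tfrac12).\tag{13}$$

- If $W_0\ge0$ and $W_{t+1}\ge(1-\beta)W_t+a$, with $0<\beta\le1$ and $a\ge0$, then
$$W_t\ge(1-e^{-\beta t})\,a/\beta.\tag{14}$$

## B Detailed Proofs

### B.1 Proof of Proposition 1

We may assume $\sigma<\infty$. Put $\bar\Delta=\mathbb E\,\mathrm{KL}(q\|p)$. By (2), $\Delta=F(\theta^*_\lambda)$ and $\bar\Delta=F_\lambda(\theta^*)$, so both are finite.

Differentiating $\sum_k\phi_{\theta,k}=1$ gives $M_\theta\phi_\theta=0$. Thus $\bar\sigma=\mathbb E\|M_{\theta^*_\lambda}(T-q)\|^2$ by AS3. Conditional independence gives $\sigma=\mathbb E\|M_{\theta^*}(T-q)\|^2$. Centering $T$ given $x$ can only decrease the second moment in AS2, so
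$$\bar\sigma\le2\sigma+2\,\mathbb E\|(M_{\theta^*}-M_{\theta^*_\lambda})(T-q)\|^2\le2\sigma+4\mathcal L\bar\Delta.\tag{15}$$

*AS3 at the endpoints.* By (10) and (9), $\bar\Delta\le\frac L2\|\theta^*-\theta^*_\lambda\|^2\le\kappa\Delta$.

*AS3 on the path.* Define
$$q_s=(1-s)p+sq,\qquad I(s)=\mathbb E\sum_k\frac{(q_k-p_k)^2}{q_{s,k}}.$$
At each input, $\frac d{du}\mathrm{KL}(q_s\|q_u)=(u-s)\sum_k(q_k-p_k)^2/q_{u,k}$. By Tonelli's theorem,
$$\mathbb E\,\mathrm{KL}(q_s\|q_{s'})=\int_s^{s'}(u-s)I(u)\,du.\tag{16}$$
In particular, $\Delta=\int_0^1uI(u)\,du$ and $\bar\Delta=\int_0^1(1-u)I(u)\,du$.

Term by term, $sI(s)$ is nondecreasing and $(1-s)I(s)$ is nonincreasing. The first property gives $\Delta\ge\int_s^1uI(u)\,du\ge(1-s)sI(s)$. Therefore
$$(1-s)I(s)\le\min\{I(0),\,\Delta/s\}.\tag{17}$$

We now bound $I(0)$. Since $f_{s\lambda}=(1-s)f_0+sf_\lambda$, we have $\nabla F_{s\lambda}(\theta^*)=s\nabla F_\lambda(\theta^*)$. Applying (2) and (9) to the routing $s\lambda$ gives
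$$\mathbb E\,\mathrm{KL}(q_s\|p)=F_{s\lambda}(\theta^*)\le\frac{s^2}{2\mu}\|\nabla F_\lambda(\theta^*)\|^2\le s^2\kappa\bar\Delta.$$
Divide by $s^2$ and let $s\downarrow0$. Fatou's lemma gives $I(0)\le2\kappa\bar\Delta$. Integrating (17), with a split at $s=1/(4\kappa)$, yields
$$\bar\Delta\le\frac{I(0)}{4\kappa}+\Delta\log(4\kappa)\le\frac{\bar\Delta}2+\Delta\log(4\kappa).$$
Hence $\bar\Delta\le2\log(4\kappa)\Delta$, and (15) gives the claim.

*Deterministic teacher.* Let $\nu(s)=\big(\mathbb E\|(1-\lambda)M_{\theta^*_{s\lambda}}(y-p)\|^2\big)^{1/2}$, so that $\nu(0)^2=\sigma$ and $\nu(1)^2=\bar\sigma$. The centered target of the routing $s\lambda$ is $(1-s\lambda)(y-p)$, and $1-s\lambda\ge1-\lambda$. The triangle inequality, AS2 for $s\lambda$, and (16)–(17) give
$$|\nu(s')-\nu(s)|^2\le2\mathcal L\Delta\int_s^{s'}\frac{u-s}{u(1-u)}\,du.$$
Taking $s=0$ and $s=1$ shows that $\nu$ is continuous at both endpoints. On $(0,1)$ it is locally Lipschitz, with $|\nu'(s)|\le\sqrt{\mathcal L\Delta/(s(1-s))}$ almost everywhere. Integration gives $\sqrt{\bar\sigma}\le\sqrt\sigma+\pi\sqrt{\mathcal L\Delta}$, which proves the claim with $\rho=\pi^2/2$. ∎

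### B.2 Proof of Proposition 2

The integrand is strictly convex in $\lambda$, with derivative
$$-2c_1\big((1-\lambda)C-\lambda V\big)+c_2\lambda\sum_k\frac{b_k^2}{p_k+\lambda b_k}.$$
This is negative at $0$ and positive at $1$. ∎

### B.3 Proof of Proposition 3

*Construction.* There is one input. The classes are $\{0,+,-\}\times\{\pm1\}^n$, and $\theta=(a,w)\in\mathbb R\times\mathbb R^n$. Put $u=\|w\|^2/2$. The student is a product law. Its first factor gives $0$ the probability $\Psi(-a)$, and gives $\pm$ the probability $\Psi(a)e^{\pm u}/(2\cosh u)$. Its $i$-th bit equals $\zeta_i$ with probability $\Psi(\zeta_iw_i/\sqrt N)$.

Let $p$ and $m$ be the student's laws at $w=0$ with $\Psi(a)=1/2$ and $\Psi(a)=1/N$, respectively. Take $\varepsilon=N$. Every mixture $q$ has the same form, with $\Psi(a)=r\in[1/N,1/2]$. Thus AS3 holds, and up to a constant,
$$f_\lambda=H_r(a)+r\log\cosh u+\sum_iH_{1/2}(w_i/\sqrt N).$$
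The middle term is convex, so $f_\lambda$ is $1/(4N)$-strongly convex by (13).

The Hessian of $\log\cosh u\mp u$ is $(\tanh u\mp1)I+ww^\top/\cosh^2u$, which has norm at most $3$. Hence every $\ell_k$ is $4$-smooth. By (9), the left side of AS2 is at most $16\|\theta-\theta^*_\lambda\|^2\le128NF_\lambda(\theta)$. This verifies AS1–AS2.

*Soft routing.* At $\theta^*=0$, every $\|\nabla\ell_k\|^2$ is at most $1+n/N$. For $\lambda=1-N^{-1/2}$, (11) gives $\sigma\le2(1+n/N)/N$. Since $p\le\sqrt Nq$, we have $\Gamma\le\sqrt N$ and $\Delta\le\log N$. Theorem 3 then gives
$$\limsup_t\mathbb EF(\hat\theta^t)\lesssim\alpha nN^{-3/2}+\sqrt N\log^2N.$$

*Hard routing.* Under $q$, the factors of the class are independent. The two possible derivatives in $w_i$ of the $i$-th bit's loss differ by
$$N^{-1/2}\big|h'(w_i/\sqrt N)+h'(-w_i/\sqrt N)\big|\ge N^{-1/2}|h'(0)|,$$
because $h'$ is negative and increasing. Thus $\operatorname{Var}_{k\sim q}(\partial_{w_i}\ell_k)\ge1/(2\pi N)$.

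For $\lambda=0$, where $r=1/2$, this is the variance of the stochastic derivative. For $\lambda=1$, where $r=1/N$, it is divided by $N+1$. In both cases the stochastic derivative has variance at least $r/(4\pi N)$. Also $\langle w,\nabla_wf_\lambda\rangle\le(r+1/N)\|w\|^2\le2r\|w\|^2$. Expanding (1),
$$\mathbb E\|w^{t+1}\|^2\ge(1-4\alpha r)\,\mathbb E\|w^t\|^2+\frac{\alpha^2rn}{4\pi N}.$$
By (14), $\liminf_t\mathbb E\|w^t\|^2\gtrsim\alpha n/N$.

Finally, $F\ge\frac12\log\cosh u\ge\|w\|^2/4-1/2$. For large $n$, both hard routings therefore have limiting risk $\gtrsim\alpha n/N$, for the last iterate and hence for the sampled one. The soft routing has limiting risk $\lesssim\alpha nN^{-3/2}$. Since $\kappa=16N$, the claim follows. ∎

### B.4 Proofs of Theorems 1 and 2

We begin with the standard recursion of Gower et al. (2019). Let $d_t=\mathbb E\|\theta^t-\theta^*_\lambda\|^2$. For $\beta>0$, Young's inequality and AS2 give
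$$\mathbb E\|M_\theta T\|^2\le2(1+\beta)\mathcal LF_\lambda(\theta)+(1+1/\beta)\bar\sigma.$$
Expanding (1) and using AS1,
$$d_{t+1}\le(1-\alpha\mu)d_t-2\alpha\big(1-(1+\beta)\tau\big)\mathbb EF_\lambda(\theta^t)+(1+1/\beta)\alpha^2\bar\sigma.\tag{18}$$
Take $\beta=1$, unroll, and apply Proposition 1:
$$d_t\le\mathcal R_t+\frac{2\alpha\bar\sigma}\mu\le\mathcal R_t+\frac{4\alpha\sigma+8\tau\rho\Delta}\mu.$$
By (9), $\|\theta^*_\lambda-\theta^*\|^2\le2\Delta/\mu$. Thus $\mathbb E\|\theta^t-\theta^*\|^2\le2d_t+4\Delta/\mu$, which gives (5). Applying (10) to $F$ with $\theta'=\theta^*_\lambda$ gives $\mathbb EF(\theta^t)\le2\Delta+Ld_t$, and hence (6). ∎

### B.5 Proof of Theorem 3

We first prove that, for every $\theta$,
$$\sqrt{F(\theta)}\le\sqrt\Delta+\sqrt{\Gamma F_\lambda(\theta)}.\tag{19}$$
If $\Gamma=\kappa$, this follows from (9) and (10). Otherwise $p\le\Gamma q$, with $\Gamma\ge1$. For $a,z>0$ define
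$$W_a(z)=\int_0^1\frac{s\,ds}{(1-s)a+sz},\qquad J_a(z)=(z-a)\sqrt{W_a(z)}.$$
Direct integration gives $J_a(z)^2=a\log(a/z)-a+z$. Differentiating this identity, and using continuity at $z=a$, gives $J_a'(z)=1/(2z\sqrt{W_a(z)})$.

If $a\le\Gamma a'$, then $W_a\ge W_{a'}/\Gamma$, so $0<J_a'\le\sqrt\Gamma J_{a'}'$. Integrating from $a'$ to $z$ yields
$$|J_a(z)-J_a(a')|\le\sqrt\Gamma\,|J_{a'}(z)|.$$
Set $(a,a',z)=(p_k,q_k,\phi_{\theta,k})$. The triangle inequality for the norm $(\mathbb E\sum_k|\cdot|^2)^{1/2}$, together with (2), proves (19).

Next, (18) with $\beta=\frac12$ gives
$$\tfrac\alpha2\,\mathbb EF_\lambda(\theta^j)\le(1-\alpha\mu)d_j-d_{j+1}+3\alpha^2\bar\sigma.$$
Multiply by $(1-\alpha\mu)^{t-1-j}$ and sum over $j<t$. These weights sum to at least $1$, so $\mathbb EF_\lambda(\hat\theta^t)\le2\mathcal R_t/\alpha+6\alpha\bar\sigma$. Now use $F\le2\Delta+2\Gamma F_\lambda$ and Proposition 1. ∎

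### B.6 Proof of Theorem 4

It suffices to prove a relaxed statement for some absolute constant $C_0\ge3$. In it, we assume $\Delta_0\le1/3$ and $\alpha\mathcal L\le1/C_0$. We verify AS1–AS2 with constants $(\mu/C_0,C_0L,C_0\mathcal L)$, and we allow $\sigma_{\rm SKD}\le C_0S$ and $\Delta\le C_0\Delta_0$. The theorem follows by applying this statement with $(\mu,L,\mathcal L,S,\Delta_0,\Gamma_0)$ replaced by
$$\big(C_0\mu,\ L/C_0^2,\ \mathcal L/C_0,\ S/C_0,\ \Delta_0/C_0,\ \min\{\Gamma_0,\kappa/C_0^3\}\big).$$
These values satisfy the hypotheses when $\kappa_0$ is large, and they change (8) only by an absolute factor.

**Step 1: Construction.** In case (a), define $D$ by $\Psi(-\pi D/2)=\kappa^{-1/2}$, so that $D^2\asymp\log\kappa$. In case (b), let $D^2=\kappa$. We may assume $D^2\ge2$. Put
$$\omega=\Delta_0,\quad n_1=\lceil S/\mu\rceil,\quad n_2=\lfloor\omega\mathcal LD^2/\mu\rfloor,\quad n=n_1+n_2,\quad\eta^2=\frac\mu{32\,\omega\mathcal L}.$$
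The classes are $\{0\}\cup\{\pm1\}^n$. Let $\Pi_r$ put mass $1-r$ on class $0$ and spread mass $r$ uniformly over the cube. There are three informative inputs. At $x_j$, the BCP vector is $\Pi_{p_j}$ and the teacher mean is $\Pi_{m_j}$. The table also defines scales $\gamma_j>0$.

| $j$ | Probability $\omega_j$ | $p_j$ | $m_j$ | $\varepsilon(x_j)$ | $\omega_j\gamma_j^2$ |
|---|---|---|---|---|---|
| 1 | $\omega/\log\kappa$ | $1/2$ | $1/(2\Gamma_0)$ | $n$ | $\Gamma_0\mu$ |
| 2 | $\omega$ | $\Psi(-\pi D/2)$ | $1/2$ | $1$ | (a) $\sqrt\kappa\,\mu$; (b) $L$ |
| 3 | $\omega$ | $\Psi(-\pi/2)$ | $1/2$ | $1$ | $\mu$ |

The remaining probability goes to an input where the student is constant and equal to $p=m$. The lower bound on $\Delta_0$ ensures that $\gamma_j^2\le\mathcal L$.

The parameter is $\theta=(a_1,a_2,a_3,w)$ with $w\in\mathbb R^n$, and we write $z_j=\gamma_ja_j$. In case (b), $a_2$ and $a_3$ are a single shared coordinate, so $z_3=z_2/D$. At $x_j$, the student gives class $0$ the probability $\Psi(-z_j)$ and class $\zeta$ the probability $\Psi(z_j)\psi_j(\zeta)$, where
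$$\psi_1(\zeta)=\prod_i\Psi(\gamma_1\zeta_iw_i),\qquad\psi_2(\zeta)=\prod_i\frac{e^{\zeta_iu_i}}{2\cosh u_i},\qquad\psi_3(\zeta)=2^{-n}.$$
Here $u_i=\eta\,g_i(z_2)\sin(\sqrt{\mathcal L}\,w_i)$, with $g_i\equiv1$ for $i\le n_1$ and $g_i(z)=\cos(z/D)$ for $i>n_1$. At $x_2$, the last $n_2$ coordinates thus receive no noise at $\theta^*$ and full noise at the teacher's optimum.

Every routing has $q(x_j)=\Pi_{r_j}$, with $r_j$ between $p_j$ and $m_j$. This law is realized by $w=0$ and $z_j=\Psi^{-1}(r_j)$. That choice is available for all routings in case (a), and for $\lambda\equiv0$ and $\lambda\equiv1$ in case (b). This verifies AS3.

**Step 2: AS1 and AS2.** Let $U=\sum_i\log\cosh u_i$. Each $\ell_k$ is a convex $\mathcal L$-smooth function, plus the extra term $U-\sum_i\zeta_iu_i$ when the input is $x_2$ and the class is $\zeta$. Up to a constant,
$$f_\lambda=G+\omega r_2U,\qquad G=\sum_j\omega_jH_{r_j}(z_j)+\omega_1r_1\sum_iH_{1/2}(\gamma_1w_i).$$
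The minimizer of $G$ has $w=0$, where $U$ attains its minimum $0$. It is therefore $\theta^*_\lambda$.

For a direction $v$ that changes $(z_j,w)$ by $(\dot z_j,\dot w)$, define
$$Q(v)=\sum_j\omega_jr_j\dot z_j^2+r_1\Gamma_0\mu\|\dot w\|^2.$$
The table and $\Psi(-\pi/2)>1/20$ give $Q(v)\ge\mu\|v\|^2/20$. In case (b), the term $j=3$ controls the shared coordinate. By (13), $Q(v)/4\le\nabla^2G[v,v]\le2L\|v\|^2$.

Put $e_i(v)=\mathbb 1\{i>n_1\}|\dot z_2|/D+\sqrt{\mathcal L}\,|\dot w_i|$ and $P(v)=\eta^2\sum_ie_i(v)^2$. We have $|u_i|\le\eta$ and $|\langle\nabla u_i,v\rangle|\le\eta e_i(v)$. Differentiating again, and using $|\tanh u_i|\le\eta$,
$$|\nabla^2u_i[v,v']|\le\eta\,e_i(v)e_i(v'),\qquad|\nabla^2U[v,v']|\le2\sqrt{P(v)P(v')}.\tag{20}$$
The choices of $\eta$ and $n_2$ give the first inequality below. The other two follow from $r_2\le\frac12\le r_1\Gamma_0$ and $\gamma_2^2,\mu/\omega\le\mathcal L$:
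$$P(v)\le\tfrac1{16}\big(\dot z_2^2+\tfrac\mu\omega\|\dot w\|^2\big),\qquad\omega r_2P(v)\le\tfrac1{16}Q(v),\qquad P(v)\le\mathcal L\|v\|^2.\tag{21}$$
Consequently,
$$\tfrac18Q(v)\le\nabla^2f_\lambda[v,v]\le\tfrac32\nabla^2G[v,v].\tag{22}$$
So $f_\lambda$ is $\mu/160$-strongly convex and $3L$-smooth. Moreover, $F_\lambda(\theta)\ge Q(v)/16$ for $v=\theta-\theta^*_\lambda$.

By Jensen's inequality, the left side of AS2 is at most $\mathbb E\sum_kq_k\|\nabla\ell_k(\theta)-\nabla\ell_k(\theta^*_\lambda)\|^2$. At the cost of a factor $2$, we treat the convex parts and the extra term separately. By (12), the convex parts contribute at most $2\mathcal L(G(\theta)-\min G)\le2\mathcal LF_\lambda(\theta)$. Since $\zeta$ is uniform on the cube, the extra term contributes
$$\omega r_2\Big(\|\nabla U(\theta)-\nabla U(\theta^*_\lambda)\|^2+\sum_i\|\nabla u_i(\theta)-\nabla u_i(\theta^*_\lambda)\|^2\Big).$$
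For unit $v'$, we have $P(v')\le\mathcal L$ and $e_i(v')\le2\sqrt{\mathcal L}$. Integrating (20) along the segment bounds this contribution by
$$8\mathcal L\,\omega r_2P(v)\le\mathcal LQ(v)/2\le8\mathcal LF_\lambda(\theta).$$
Hence AS2 holds with constant $10\mathcal L$ for every routing.

**Step 3: Bias and noise at $\theta^*$.** From now on, $\lambda\equiv1$. The ratio $p_k/q_k$ is at most $\Gamma_0$ at $x_1$, and at most $2$ at $x_2$ and $x_3$. Thus $\Gamma\le\Gamma_0$ and $\Delta\le\omega_1\log\Gamma_0+2\omega\log2\le3\omega$.

Let $\xi_0=\sum_\zeta\Phi_\zeta$ and $\xi_i=\sum_\zeta\Phi_\zeta\zeta_i$. By (11), given $x_j$, the variables $\xi_0,\dots,\xi_n$ are uncorrelated. For $i\ge1$, $\xi_i$ has mean $0$ and variance $m_j/(\varepsilon(x_j)+1)$. At $x_2$, the stochastic derivative in $w_i$ is
$$(\xi_0\tanh u_i-\xi_i)\,\eta\sqrt{\mathcal L}\,g_i(z_2)\cos(\sqrt{\mathcal L}\,w_i).\tag{23}$$
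At $\theta^*$ we have $w=0$, and $\sigma_{\rm SKD}$ has three parts.

- The $a$-coordinates contribute $\lesssim\sum_j\omega_j\gamma_j^2(1+|z_j^*|)^2$. This is $\lesssim L$ in case (a) and $\lesssim\kappa L$ in case (b).
- At $x_1$, the derivative in $w_i$ is $\gamma_1h'(0)\xi_i$. These contribute at most $\omega_1\gamma_1^2\,nm_1/(n+1)\le\mu$.
- At $x_2$, we have $g_i(z_2^*)=0$ for $i>n_1$. The derivatives (23) therefore contribute $\mu n_1/128$.

Altogether $\sigma_{\rm SKD}\lesssim S$.

**Step 4: The coordinates $z_2,z_3$ stay near zero.** SGD starts with $z_2=z_3=0$ and $w=0$. At $x_2$, the stochastic derivative in $z=z_2$ is
$$Z=\xi_0h'(z)-(1-\xi_0)h'(-z)+\xi_0\,\partial_zU-\sum_i\xi_i\,\partial_zu_i.$$
Since $g_i'(0)=0$, the derivative $\partial_zU$ vanishes at $z=0$ for every $w$. By (20)–(21), $|\partial_z^2U|\le\frac18$. Also $\sum_i(\partial_zu_i)^2\le n_2\eta^2/D^2\le1$. With (13), these facts give, conditionally on $\theta$ and $x_2$,
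$$z\,\mathbb EZ\ge z^2/8,\qquad\mathbb EZ^2\lesssim1+z^2.$$
With probability $\omega$, the update is $z^+=z-\alpha\gamma_2^2Z$. In case (b), $x_3$ causes an update of the same form, also with probability $\omega$. Its derivative $Z'$ satisfies $z\,\mathbb EZ'\ge0$ and $\mathbb EZ'^2\lesssim1+z^2$.

Since $\alpha\gamma_2^2\le1/C_0$, for large $C_0$ we obtain in both cases
$$\mathbb E[(z^+)^2\mid\theta]\le z^2+\tfrac18\alpha\omega\gamma_2^2(1-z^2).$$
By induction, $\mathbb E(z_2^t)^2\le1$. Likewise $\mathbb E(z_3^t)^2\le1$. In case (a) this follows from the same argument without the terms involving $u_i$, and in case (b) from $z_3=z_2/D$. Since $z_3^*=-\pi/2$,
$$\mathbb E(a_3^t-a_3^*)^2\ge(\pi/2-1)^2/\gamma_3^2\gtrsim\omega/\mu.\tag{24}$$

**Step 5: Noise accumulates in $w$.** The gradient $\nabla_wf_\lambda$ vanishes whenever $w=0$. With $r_1=1/(2\Gamma_0)$, (22) therefore gives $\langle w,\nabla_wf_\lambda\rangle\le\mu\|w\|^2$.

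At $x_2$, the first factor in (23) has variance at least $\frac14$. Using $\cos^2a\cos^2b\ge1-a^2-b^2$, the stochastic gradient in $w$ has conditional second moment at least
$$\frac\mu{128}\sum_ig_i(z_2)^2\cos^2(\sqrt{\mathcal L}\,w_i)\ge\frac\mu{128}\Big(n-\frac{nz_2^2}{D^2}-\mathcal L\|w\|^2\Big).$$
Expanding (1), and using $\mathbb E(z_2^t)^2\le1\le D^2/2$, gives
$$\mathbb E\|w^{t+1}\|^2\ge(1-3\alpha\mu)\,\mathbb E\|w^t\|^2+\frac{\alpha^2\mu n}{256}.$$
By (14), for $t\ge1/(\alpha\mu)$,
$$\mathbb E\|w^t\|^2\gtrsim\alpha n\gtrsim\frac{\alpha S+\tau D^2\Delta_0}\mu.\tag{25}$$
Adding (24) and (25) proves the weight bound in (8).

For the risk, apply (22) to the routing $0$, for which $r_1=\frac12$. This gives
$$F(\theta)\gtrsim\mu(a_3-a_3^*)^2+\Gamma_0\mu\|w\|^2.$$
Substituting (24) and (25) proves the risk bound. Since $D^2\asymp\log\kappa$ in case (a) and $D^2=\kappa$ in case (b), both parts follow. ∎

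## C Limitations and Future Work

- The results inherit the global assumptions AS1–AS3, which general neural networks need not satisfy. We report no experiments.
- The lower bounds concern constant-step SGD in the stated parameter ranges, and they use many classes. Better bounds may hold for fixed $K$ or for other algorithms.
- Like the rule of SKD, the routing in Proposition 2 depends on the unknown BCPs. We do not analyze its estimation from teacher uncertainty.
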